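# Sharp Exponents for the Number of Parametric Minquantile and Maxcovering Solutions under Perturbed Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

The parametric minquantile and maxcovering problems for $p$ demand points in the plane are solved by one list of nondominated solutions, of length $O(p^3)$. We ask how long this list can be in expectation when the points and the convex feasible region are arbitrary, but the weights are independent random variables in $[0,1]$ with densities bounded by a fixed $\phi\ge2$. Up to logarithmic factors, the answer is $p^{3/2}$ for inflated Euclidean norms and $p^{7/4}$ for polyhedral gauges, each demand point having its own norm or gauge. The second upper bound holds for all gauges. More generally, for such weights and each fixed integer $k\ge1$, the largest expected number of efficient solutions of a bicriteria problem with $p$ binary variables and at most $p^{k+1}$ feasible solutions is $p^{2-2^{-k}}$, up to logarithmic factors. The previously known bound was quadratic.

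**Key Words:** maximal covering, minimal quantile, efficient solutions, smoothed analysis, inflated Euclidean distance, polyhedral distance

**AMS subject classification:** 90B85, 90C29, 90C31.

## 1 Introduction

Suppose that a facility must be placed in a closed convex set $X\subseteq\mathbb R^2$ to serve $p$ weighted demand points. One may maximise the weight covered within a given radius, or minimise the radius that covers a given weight. Carrizosa and Plastria (1995, 1998) solve both problems for all parameter values by extracting, from $O(p^3)$ candidates, a list $\mathcal L'$ of nondominated solutions. This list is what a decision maker has to inspect. It also serves to solve competitive location problems, see Plastria and Carrizosa (2004).

In practice the positions of the demand points are often known accurately, whereas their weights are estimates. How long can $\mathcal L'$ be if the geometry is as unfavourable as possible, but the weights carry noise?

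We use the smoothed model of Beier and Vöcking (2004), in which the weights are independent, lie in $[0,1]$ and have densities bounded by $\phi$. Beier, Röglin and Vöcking (2007) proved that any bicriteria problem with $p$ binary variables, one such linear objective and one arbitrary objective has $O(\phi p^2)$ efficient solutions in expectation; see also the survey of Röglin (2020). The exponent 2 is optimal when exponentially many solutions are feasible. We know of no better published bound for the present problems, or for general feasible sets of cubic size. We show the following.

1. For inflated Euclidean norms the expected length of $\mathcal L'$ is $O(\phi p^{3/2}\log^9p)$. For $\phi\ge2$ it can be $\Omega(p^{3/2})$.

2. For arbitrary gauges it is $O(\min\{\phi^{3/4}p^{7/4},\phi^{1/2}p^2,p^3\}\log^3p)$. For every $\phi\ge2$, polyhedral gauges attain this bound up to the logarithmic factor.

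The lower bounds use a locational constraint, and respectively two and three different norms, which depend on $p$.

The closest precedent for a fractional exponent concerns feasible sets consisting of singletons. The efficient solutions are then the left-to-right maxima of a perturbed sequence. Damerow et al. (2012) show that their number can be of order $\sqrt p$ under uniform noise of fixed size, while it is polylogarithmic under Gaussian noise. Our instances nest their phenomenon at several scales.

Section 2 restates the question in terms of set families. Section 3 shows that efficient sets of nearly equal weight usually differ only in points whose weights are extreme, and section 4 derives a general bound from this. Instances with long lists are built in section 5. The next two sections treat the two classes of distances, and the last one gives some extensions.

## 2 Problem formulation

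Let $p\ge4$ and $[p]=\{1,\dots,p\}$. Demand point $a_i$ has a gauge $\gamma_i$ and a weight $w_i$. The functions $f_i(x)=\gamma_i(x-a_i)$ are convex and have compact level sets, and $X$ is nonempty, closed and convex. Write $w(S)=\sum_{i\in S}w_i$ and

$$C^*(R)=\max_{x\in X}\,w(\{i\mid f_i(x)\le R\}).$$

The length $\ell$ of $\mathcal L'$ is the number of positive values of $C^*$. It is unaffected by scaling the weights, so we do not normalise them.

The weights are called *$\phi$-perturbed* if they are independent, take values in $[0,1]$ and have densities bounded by $\phi$. This is assumed unless stated otherwise. All other data are fixed before the weights are drawn.

For nonempty $I\subseteq[p]$, let $(z_I,y_I)$ be the lexicographically smallest $(R,x)\in\mathbb R\times X$ with $f_i(x)\le R$ for all $i\in I$. Put

$$\operatorname{cl}(I)=\{i\mid f_i(y_I)\le z_I\}.$$

If $I\subseteq J\subseteq\operatorname{cl}(I)$, then $I$ and $J$ have the same optimum and hence the same closure. Sets of the form $\operatorname{cl}(I)$ are called *closed*.

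The next lemma is standard. Its first two parts are a form of the reduction of Carrizosa and Plastria (1995), and the third is the sampling argument of Clarkson and Shor (1989).

**Lemma 2.1.**

1. *Every closed set is the closure of at most three of its elements. Hence there are at most $p^3$ closed sets.*
2. *For positive weights, $C^*(R)=\max\{w(S)\mid S\text{ closed},\ z_S\le R\}$, with $\max\emptyset=0$.*
3. *For any $T\subseteq[p]$ and integer $h\ge1$, at most $e(h+1)^3$ closed sets $S\subseteq T$ satisfy $|T\setminus S|\le h$.*

**Proof.** Let $S$ be closed. Consider in $\mathbb R^3$ the convex sets $\{(R,x)\mid f_i(x)\le R\}$, $i\in S$, together with the nonempty convex set of points of $\mathbb R\times X$ that lexicographically precede $(z_S,y_S)$. They have no common point, so by Helly's theorem some four or fewer of them have none. The last set must be among these, which proves part 1.

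A nonempty set covered with radius $R$ lies in its closure, which can also be covered with radius $R$. This proves part 2.

For part 3, form $J\subseteq T$ by taking each element independently with probability $1/(h+1)$. Let $S=\operatorname{cl}(I)$, $|I|\le3$, be one of the sets to be counted. With probability at least $1/(e(h+1)^3)$ we have $I\subseteq J\subseteq S$, and then $\operatorname{cl}(J)=S$. These events are disjoint for different $S$. □

More generally, let $\mathcal F$ be any family of $N\ge1$ subsets of $[p]$, with arbitrary costs $z_S$. Call $S\in\mathcal F$ *efficient* if

$$w(S)>w(T)\quad\text{for all }T\in\mathcal F\setminus\{S\}\text{ with }z_T\le z_S,$$

and let $\mathcal E$ be the family of efficient sets. Of two efficient sets, the heavier one has the larger cost.

Almost surely the weights are positive and distinct sets have distinct weights. By Lemma 2.1 we then have $\ell=|\mathcal E|$ when $\mathcal F$ is the family of closed sets.

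In sections 3 and 4 the family $\mathcal F$ is arbitrary. Throughout, $L=\lceil\log_2(pN)\rceil$.

## 3 Separating the efficient sets

Let $F_i$ be the distribution function of $w_i$, and define

$$\tau_i=2\min\{F_i(w_i),1-F_i(w_i)\},\qquad B(\theta)=\{i\mid\tau_i\le\theta\}.$$

The $\tau_i$ are independent and uniform on $[0,1]$. The set $B(\theta)$ consists of the points whose weight fell in one of the two tails of probability $\theta/2$.

**Lemma 3.1.** *Let $0<\theta\le1/4$, $M\ge4$ and $\varepsilon=\theta/(M\phi)$. Let $E_S$ be the event that $S\in\mathcal F$ is efficient. Let $Z_S$ be the event that $S$ is efficient and some $T\in\mathcal F$ satisfies*

$$z_T\le z_S,\qquad w(T)\ge w(S)-\varepsilon,\qquad S\triangle T\not\subseteq B(\theta).$$

*Then*

$$\Pr(Z_S)\le\frac{1536L^3}{M}\Pr(E_S)+\frac{10}{N}.$$

**Proof.** Put $\xi_i=w_i$ for $i\in S$ and $\xi_i=-w_i$ otherwise, so that $w(S)-w(T)=\xi(S\triangle T)$. Let

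$$\mathcal D=\{S\triangle T\mid T\in\mathcal F\setminus\{S\},\ z_T\le z_S\}.$$

Then $E_S=\{\xi(D)>0\text{ for all }D\in\mathcal D\}$, which is an increasing event in $\xi$. If $G_i$ is the distribution function of $\xi_i$, then $i\notin B(\theta)$ means that $\theta/2<G_i(\xi_i)<1-\theta/2$.

*Step 1: Large differences contain many ordinary points.* The probability that more than three quarters of a given $D$ lies in $B(1/4)$ is at most $2^{|D|}4^{-3|D|/4}=2^{-|D|/2}$. For $|D|\ge4L$ this is at most $N^{-2}$. Hence, outside an event of probability at most $1/N$, every $D\in\mathcal D$ not contained in $B(\theta)$ has at least $|D|/(4L)$ elements outside $B(\theta)$. (For $|D|<4L$ this is trivial.)

*Step 2: Isolate one point.* We sample at a random rate, as in Valiant and Vazirani (1986). Independently of the weights, choose $r$ uniformly from $\{1,\dots,L+1\}$, and form $J\subseteq[p]$ by taking each element independently with probability $2^{-r}$. For any nonempty $D$, some value of $r$ satisfies $1/4<|D|2^{-r}\le1/2$. Therefore

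$$\Pr(J\cap D=\{i\})\ge\frac1{8(L+1)|D|}\qquad(i\in D).$$

Let $Z'$ be the event that $E_S$ holds and that, for some $D\in\mathcal D$ and $i\notin B(\theta)$, we have $J\cap D=\{i\}$ and $\xi(D)\le\varepsilon$. By step 1,

$$\Pr(Z_S)\le\frac1N+64L^2\Pr(Z').\tag{1}$$

*Step 3: Estimate $\Pr(Z')$.* Fix $J$ and all $\xi_i$ with $i\notin J$, and write $\Pr'$ for the conditional probability. For $i\in J$ put

$$b_i=\max\{-\xi(D\setminus\{i\})\mid D\in\mathcal D,\ D\cap J=\{i\}\},\qquad q_i=G_i(b_i),$$

with $b_i=-\infty$ if there is no such $D$. The event $H=\{\xi_i>b_i\text{ for all }i\in J\}$ contains $E_S$, and $\Pr'(H)=\prod_{i\in J}(1-q_i)$.

Let $J'$ consist of those $i\in J$ for which $]b_i,b_i+\varepsilon]$ contains a point $v$ with $\theta/2<G_i(v)<1-\theta/2$. Since $\phi\varepsilon\le\theta/4$, each $i\in J'$ has $\theta/4<q_i<1-\theta/2$. It follows that

$$\Pr{}'(\xi_i\le b_i+\varepsilon\mid\xi_i>b_i)\le\frac8M\ln\frac1{1-q_i}\qquad(i\in J').\tag{2}$$

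Indeed, the left side is at most $\theta/(M(1-q_i))$. This is at most $8q_i/M$ if $q_i\le1/2$, and at most $2/M$ otherwise.

Now $Z'\subseteq E_S\cap V$, where $V=\{\xi_i\le b_i+\varepsilon\text{ for some }i\in J'\}$. Suppose that $\Pr'(H)\ge e^{-3L}$. Given $H$, the $\xi_i$, $i\in J$, are still independent. By the inequality of Harris (1960), an increasing and a decreasing event of independent variables are nonpositively correlated. Since $V$ is decreasing, (2) gives

$$\Pr{}'(Z')\le\Pr{}'(E_S)\Pr{}'(V\mid H)\le\Pr{}'(E_S)\,\frac8M\ln\frac1{\Pr'(H)}\le\frac{24L}M\Pr{}'(E_S).$$

If instead $\Pr'(H)<e^{-3L}$, then $\Pr'(Z')<e^{-3L}$. Averaging, we obtain $\Pr(Z')\le(24L/M)\Pr(E_S)+e^{-3L}$. The lemma follows from (1), because $64L^2e^{-3L}\le9/N$. □

**Theorem 3.1.** *Let $\theta_1,\dots,\theta_k\in\,]0,1/4]$, $M=3072kL^3$ and $\varepsilon_l=\theta_l/(M\phi)$. There is a random subfamily $\mathcal R\subseteq\mathcal E$ with $\mathbb E|\mathcal E|\le2\,\mathbb E|\mathcal R|+20k$ such that, for every $l$,*

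$$S,T\in\mathcal R,\quad|w(S)-w(T)|\le\varepsilon_l\quad\Longrightarrow\quad S\triangle T\subseteq B(\theta_l).$$

*In particular, the sets $S\in\mathcal R$ with weight in an interval of length $W$ have at most $W/\varepsilon_l+1$ different traces $S\setminus B(\theta_l)$.*

**Proof.** Remove from $\mathcal E$ every $S$ for which $Z_S$ occurs at one of the $k$ scales. By Lemma 3.1, the expected number removed is at most $\mathbb E|\mathcal E|/2+10k$. The implication holds because the heavier of $S$ and $T$ was not removed. □

## 4 A general bound

Theorem 3.1 leaves few traces outside $B(\theta)$, so we must bound the number of sets that share a trace. We use the sparsity of the graph joining two sets that differ in one element, a device familiar from Haussler, Littlestone and Warmuth (1994).

Order the elements as $\pi_1,\dots,\pi_p$ by increasing $\tau_i$. This is a uniformly random order. Put $\Pi_t=\{\pi_1,\dots,\pi_t\}$.

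**Lemma 4.1.** *Let $1\le n_1\le\dots\le n_k\le p/2$ be integers, and put $P_l=n_1\cdots n_l$, with $P_0=1$. There is a partition $\mathcal F=\mathcal F_0\cup\dots\cup\mathcal F_k$, depending on the order, such that*

1. *for $l<k$, at most $P_l$ sets $S\in\mathcal F_l$ have any given trace $S\setminus\Pi_{n_{l+1}}$;*
2. *$\mathbb E|\mathcal F_k|\le N(L/p)^kP_k$.*

**Proof.** Give each set a *level*, initially 0, and perform steps $t=1,\dots,n_k$. After step $t$, a *class* consists of the sets with a given trace $S\setminus\Pi_t$. Thus step $t$ merges the pairs of classes whose traces differ exactly in $\pi_t$.

For each such pair, and each $l<k$ with $t\le n_{l+1}$, select the class of the pair that contains fewer sets of level $l$, breaking ties by a fixed rule. Promote all its sets of level $l$ to level $l+1$. All these choices refer to the levels before the step. Let $\mathcal F_l$ consist of the sets whose final level is $l$.

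We show by induction on $l<k$ that, up to the end of step $n_{l+1}$, no class contains more than $P_l$ sets of level $l$. During these steps a merged class retains the sets of level $l$ of only one of its two parts. For $l=0$ this proves the claim.

For $l\ge1$ there are initially no sets of level $l$. A merged class also receives promoted sets, but only from one of its parts and only if $t\le n_l$. By induction there are at most $P_{l-1}$ of them per step, so the count never exceeds $n_lP_{l-1}=P_l$. No set enters or leaves level $l$ after step $n_{l+1}$, and part 1 follows.

For part 2, let $Y_l$ be the number of sets that ever have level $l$. Fix the history before a step $t\le n_{l+1}$. View the classes as vertices of the cube on the $p-t+1$ remaining elements, and let $\mu(v)$ be the number of sets of level $l$ in class $v$.

Any $n$ vertices of a cube span at most $\frac n2\log_2n$ edges, see Hart (1976). Applying this to the sets $\{v\mid\mu(v)\ge s\}$, $s=1,2,\dots$, and summing, we get

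$$\sum_{\text{edges }vv'}\min\{\mu(v),\mu(v')\}\le\frac L2\sum_v\mu(v).$$

The two ends of an edge are merged at step $t$ with probability $1/(p-t+1)\le2/p$. The conditional expected number of promotions from level $l$ is therefore at most $(L/p)\sum_v\mu(v)$. As $\sum_v\mu(v)\le Y_l$, summing over $t$ gives

$$\mathbb EY_{l+1}\le\frac{n_{l+1}L}{p}\,\mathbb EY_l.$$

Since $Y_0=N$, part 2 follows. □

**Theorem 4.1.** *For every family of $N$ subsets of $[p]$ with arbitrary costs and $\phi$-perturbed weights, and every integer $k\ge0$,*

$$\mathbb E|\mathcal E|=O\!\left(L^{\max\{3,k\}}\;\phi p^2\left(\frac N{\phi p^{k+2}}\right)^{2^{-k}}\right),$$

*where the implied constant depends only on $k$.*

**Proof.** Put $\beta_k=(\phi p^{k+2}/N)^{2^{-k}}$, so that the claimed bound is $O(L^{\max\{3,k\}}\phi p^2/\beta_k)$. We use induction on $k$. The case $k=0$ follows from $|\mathcal E|\le N$.

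Let $k\ge1$. If $N\le4\phi p^k$, then $\beta_{k-1}\ge\beta_k/2$ and the induction hypothesis suffices. If $\beta_k<L$, the bound $\mathbb E|\mathcal E|=O(\phi p^2)$ of Beier, Röglin and Vöcking (2007) suffices. In the remaining case put

$$\nu=\lfloor\beta_k\rfloor,\qquad n_l=\nu^{2^{l-1}},\qquad\theta_l=\frac{n_l}{6p}\qquad(1\le l\le k).$$

Then $L\le n_1\le\dots\le n_k<p/2$ and $P_l=\nu^{2^l-1}$. Apply Theorem 3.1 and Lemma 4.1 with these values. We have

$$\Pr(|B(\theta_l)|\ge n_l)\le\binom p{n_l}\theta_l^{n_l}\le(e/6)^{n_l}\le\frac1N,$$

so these $k$ events contribute at most $k$ to $\mathbb E|\mathcal R|$.

If none of them occurs, then $B(\theta_l)\subseteq\Pi_{n_l}$ for every $l$. All sets have weight in $[0,p]$, so $\mathcal R$ has at most $p/\varepsilon_l+1\le7M\phi p^2/n_l$ traces outside $\Pi_{n_l}$. Hence, for $l<k$,

$$|\mathcal R\cap\mathcal F_l|\le7M\phi p^2\,\frac{P_l}{n_{l+1}}=\frac{7M\phi p^2}\nu.$$

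Finally,

$$\mathbb E|\mathcal F_k|\le N(L/p)^k\beta_k^{2^k-1}=\frac{L^k\phi p^2}{\beta_k}.$$

Since $\nu\ge\beta_k/2$ and $\phi p^2/\beta_k\ge1$, the result follows. □

## 5 Instances with long lists

Fix $k\ge1$ and let $\phi\ge2$. Put $m=\lfloor p/(k+1)\rfloor$ and $\delta_0=1$, and define

$$s_g=\frac{\delta_{g-1}}{8m},\qquad\delta_g=\max\left\{s_g,\tfrac12\sqrt{s_g/\phi}\right\}\qquad(1\le g\le k).\tag{3}$$

We have $m\phi\delta_g\ge\sqrt{m\phi\delta_{g-1}/32}$. So if $p$ is large in terms of $k$, then $m\phi\delta_g\ge2$ for all $g$. By (3) this implies $\delta_g\le\delta_{g-1}/8$.

The instance lies in $\mathbb R^k$, with unit vectors $e_g$ and $X=[0,m]^k$. It has groups $g=0,\dots,k$ of $m$ points each. With $K=m+1$ and $u_{g,i}=\frac12+is_g$, the data of point $i$ of group $g$ are given in Table 1. Any remaining points are placed too far away to be covered from $X$ with radius $4m$, and are given the norm and weight distribution of group 0.

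| group | position | norm | weight uniform on |
|---|---|---|---|
| $0$ | $-K(m+i)e_1$ | $\sum_{j=1}^kK^{-j}\lvert x_j\rvert$ | $[\frac12,1]$ |
| $g\ge1$ | $i\,e_g$ | $\max\{8m\lvert x_g\rvert,\lVert x\rVert_\infty\}$ | $[u_{g,i}-1/\phi,\ u_{g,i}]$ |

*Table 1: The instance*

Drawn independently, these weights are $\phi$-perturbed.

For $\mathbf i=(i_0,\dots,i_k)\in\{0,\dots,m\}^{k+1}$, let $S(\mathbf i)$ consist of the first $i_0$ points of group 0 and point $i_g$ of each group $g\ge1$. Here index 0 means that no point is taken. Tuples are ordered lexicographically.

Call point $i\ge1$ of a group $g\ge1$ *leading* if

$$w_{g,i}\ge u_{g,i}-\delta_g/2\qquad\text{and}\qquad w_{g,j}\le u_{g,i}-\delta_g\quad(1\le j<i).$$

Call $\mathbf i$ leading if $i_0\ge1$ and $i_1,\dots,i_k$ are all leading.

**Lemma 5.1.** *The expected number of leading tuples is at least $88^{-k}m/\delta_k$. If $\mathbf i$ is leading and $\mathbf j<\mathbf i$, then $w(S(\mathbf j))<w(S(\mathbf i))$.*

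**Proof.** If $\delta_g=s_g$, then $\phi s_g\ge1/4$. The second condition for a leading point holds automatically, and the first has probability at least $1/8$.

Otherwise $\phi\delta_g=s_g/(4\delta_g)<1/4$, and the first condition has probability $s_g/(8\delta_g)$. Fewer than $\delta_g/s_g$ indices $j$ can violate the second, each with probability at most $\phi\delta_g$. So the second condition holds, independently of the first, with probability at least $3/4$.

In both cases a point is leading with probability at least $s_g/(11\delta_g)$. Group $g$ thus has at least $\delta_{g-1}/(88\delta_g)$ leading points in expectation. Multiplying over the independent groups proves the first assertion.

Let $g$ be the first position at which $\mathbf j$ and $\mathbf i$ differ. Passing from $S(\mathbf i)$ to $S(\mathbf j)$ loses at least $\delta_g/2$ in group $g$; this is also true when $g=0$ or $j_g=0$. The gain in the later groups is at most

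$$\sum_{r>g}\left(ms_r+\frac{\delta_r}2\right)\le\frac3{16}\sum_{r>g}\delta_{r-1}\le\frac3{14}\,\delta_g<\frac{\delta_g}2.\qquad\square$$

**Theorem 5.1.** *For $\phi\ge2$ and $p$ large in terms of $k$, the instance of Table 1 satisfies $\mathbb E\ell\ge88^{-k}m/\delta_k$.*

**Proof.** Let $x\in X$. Its distance to point $i$ of group 0 is $m+i+\sum_gK^{-g}x_g$. It covers point $i$ of group $g\ge1$ with radius $R$ only if $|x_g-i|\le R/(8m)$, and for $R\ge m$ this condition is also sufficient. Define

$$\rho(\mathbf i)=\frac{m+i_0+\sum_{g\ge1}K^{-g}i_g}{1+\frac1{8m}\sum_{g\ge1}K^{-g}}.$$

This is strictly increasing in $\mathbf i$ and less than $4m$.

Let $\mathbf i$ be leading. The site with coordinates $x_g=i_g-\rho(\mathbf i)/(8m)$ lies in $X$, and its distance to point $i_0$ of group 0 is exactly $\rho(\mathbf i)$. Hence $\rho(\mathbf i)\ge m$, and this site covers $S(\mathbf i)$ with radius $\rho(\mathbf i)$.

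Now take any $x\in X$ and $0\le R<\rho(\mathbf i)$. Let $j_0$ be the number of covered points in group 0. For $g\ge1$, let $j_g$ be the largest $j\in\{0,\dots,m\}$ with $j-R/(8m)\le x_g$. Since $R/(8m)<1/2$, the covered set is contained in $S(\mathbf j)$.

If $j_0=0$, then $\mathbf j<\mathbf i$. Otherwise

$$R\ge m+j_0+\sum_{g\ge1}K^{-g}\left(j_g-\frac R{8m}\right),$$

which says that $R\ge\rho(\mathbf j)$, so again $\mathbf j<\mathbf i$. By Lemma 5.1, $C^*(R)<C^*(\rho(\mathbf i))$. Each leading tuple thus yields a different positive value of $C^*$. □

**Remark 5.1.** For $2\le\phi\le p$, recursion (3) gives $m/\delta_k=\Omega(\phi^{1-2^{-k}}p^{2-2^{-k}})$. The sets $S(\mathbf i)$, with costs $\rho(\mathbf i)$, form a family of at most $p^{k+1}$ sets in which every leading tuple gives an efficient set. For families of at most $p^{k+1}$ sets and $2\le\phi\le p$, Theorem 4.1 is therefore sharp up to its logarithmic factor.

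## 6 Inflated Euclidean norms

Let $\gamma_i=\lambda_i\|\cdot\|$, where $\|\cdot\|$ is the Euclidean norm and $\lambda_i>0$. For a fixed radius, the sites that cover a given point now form a disc. This improves on the general bound.

**Lemma 6.1.** *Fix $U\subseteq[p]$, $R\ge0$, $x_0\in\mathbb R^2$ and $h\ge1$, and put $W(x)=\{i\in U\mid f_i(x)\le R\}$. There are $O(1+|U|h^2)$ different sets $W(x)$ with $|W(x)\triangle W(x_0)|\le h$.*

**Proof.** Choose one site $x$ for each such set. Increase $R$ slightly, so that these sets and $W(x_0)$ are unchanged and neither $x_0$ nor a chosen site lies on a circle $f_i=R$.

Write $\hat x=(x,\|x\|^2)\in\mathbb R^3$. Then $f_i(x)^2-R^2=\psi_i(\hat x)$ for an affine function $\psi_i$. With $v_i=\nabla\psi_i/\psi_i(\hat x_0)$, we have

$$i\in W(x)\triangle W(x_0)\iff\langle v_i,\hat x-\hat x_0\rangle<-1.$$

Equality never occurs, so the $v_i$ may be perturbed into general position. By Clarkson and Shor (1989), halfspaces cut off $O(nh^2)$ nonempty subsets of size at most $h$ from $n$ points of $\mathbb R^3$. □

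**Theorem 6.1.** *For inflated Euclidean norms, any nonempty closed convex $X\subseteq\mathbb R^2$ and $\phi$-perturbed weights,*

$$\mathbb E\ell=O(\phi\,p^{3/2}\log^9p).$$

*For every $\phi\ge2$ there are instances with two inflation factors, and with $X$ a segment, for which $\mathbb E\ell=\Omega(p^{3/2})$.*

**Proof.** For the lower bound, take $k=1$ and $\phi=2$ in Theorem 5.1 and embed the line in the plane. The inflation factors are $1/K$ and $8m$.

For the upper bound, let $\mathcal F$ be the family of closed sets, so that $L=O(\log p)$. Apply Theorem 3.1 with $\theta_1=1/4$ and $\theta_2=1/(4\sqrt p)$, and put $h=2L$. Except with probability at most $N^24^{-h}\le1/N$, all closed sets $S,T$ satisfy

$$S\triangle T\subseteq B(1/4)\quad\Longrightarrow\quad|S\triangle T|\le h.\tag{4}$$

The exceptional event contributes at most 1 to $\mathbb E|\mathcal R|$, so assume (4).

Cover $[0,p]$ by $O(\phi pL^3)$ intervals of length $\varepsilon_1$. Let $\mathcal G\ne\emptyset$ consist of the sets of $\mathcal R$ with weight in one of these intervals. Let $S_0$ be its heaviest member, and put

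$$R=z_{S_0},\qquad U=\bigcup_{S\in\mathcal G}(S\triangle S_0).$$

By Theorem 3.1 and (4), every $S\in\mathcal G$ has $|S\triangle S_0|\le h$. Moreover, $\mathcal G$ has at most $\varepsilon_1/\varepsilon_2+1=\sqrt p+1$ traces outside $B(\theta_2)$. Hence

$$|U|\le|B(\theta_2)|+h(\sqrt p+1).\tag{5}$$

We now bring the members of $\mathcal G$ to the common radius $R$. For $S\in\mathcal G$ we have $z_S\le R$, so $S^+=\{i\mid f_i(y_S)\le R\}$ contains $S$. The set $T=\operatorname{cl}(S^+)$ has cost at most $R$. As $S_0$ is efficient,

$$w(T)\le w(S_0)\le w(S)+\varepsilon_1.$$

Every $i\in T\setminus S$ thus has $w_i\le\varepsilon_1$, and so $\tau_i\le2\phi\varepsilon_1\le1/4$. By (4), $|S^+\setminus S|\le h$.

It follows that $S^+\cap U=W(y_S)$ differs from $S_0\cap U=W(y_{S_0})$ in at most $2h$ elements. By Lemma 6.1 it takes $O(1+|U|h^2)$ values as $S$ ranges over $\mathcal G$.

Fix one such value $W$, and put $T_W=W\cup(S_0\setminus U)$. All members of $\mathcal G$ agree outside $U$. So any $S\in\mathcal G$ with $S^+\cap U=W$ satisfies $S\subseteq T_W\subseteq S^+$, and hence $|T_W\setminus S|\le h$. By part 3 of Lemma 2.1 there are $O(h^3)$ such sets $S$.

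Thus $|\mathcal G|=O(h^5(1+|U|))$. By (5) and $\mathbb E|B(\theta_2)|=\sqrt p/4$, each interval contributes $O(L^6\sqrt p)$ to $\mathbb E|\mathcal R|$. Summing over the intervals completes the proof. □

## 7 Polyhedral gauges

Polyhedral balls can be long and thin in different directions, and can then cross like the lines of a grid. This is what happens in Table 1 for $k=2$, and it makes them as unfavourable as arbitrary gauges, up to logarithmic factors.

**Theorem 7.1.** *Let $\Psi(p,\phi)=\min\{\phi^{3/4}p^{7/4},\ \phi^{1/2}p^2,\ p^3\}$. For arbitrary gauges, any nonempty closed convex $X\subseteq\mathbb R^2$ and $\phi$-perturbed weights,*

$$\mathbb E\ell=O(\Psi(p,\phi)\log^3p).$$

*For every $\phi\ge2$ there are instances with $\mathbb E\ell=\Omega(\Psi(p,\phi))$ in which $X$ is a square and only three norms occur, each having a parallelogram as its unit ball. The implied constants are absolute.*

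**Proof.** For the upper bound, apply Theorem 4.1 with $N\le p^3$ and $k=2,1,0$.

For the lower bound, take $k=2$ in Theorem 5.1. By (3),

$$\frac1{\delta_g}\ge\min\left\{\frac m{\delta_{g-1}},\ \sqrt{\frac{m\phi}{\delta_{g-1}}}\right\}.$$

Two applications give $1/\delta_2\ge\min\{m^2,\ m\phi^{1/2},\ (m\phi)^{3/4}\}$. Hence $m/\delta_2=\Omega(\Psi(p,\phi))$. □

## 8 Further remarks

In $\mathbb R^d$, Helly's theorem gives at most $p^{d+1}$ closed sets. Take $k=d$ in Theorems 4.1 and 5.1. For fixed $d$ and $\phi\ge2$, and arbitrary gauges, the largest expected length of the list is then $p^{2-2^{-d}}$ up to logarithmic factors.

For $r$ facilities in the plane with a common radius, let $\mathcal F$ consist of the unions of $r$ closed sets, the cost of a union being the least radius at which it can be covered. Then $N\le p^{3r}$. For fixed $r$ and $\phi$, Theorem 4.1 bounds the expected length by $p^{2-2^{1-3r}}$ times a power of $\log p$, which is still subquadratic.

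The exponents above 1 depend on the weight distributions ending abruptly. Suppose instead that the weights are independent and normal, with means in $[0,1]$ and standard deviation $\sigma\le1$. Then every family satisfies

$$\mathbb E|\mathcal E|=O(pL^{7/2}/\sigma).$$

To see this, note that Lemma 3.1 uses the density bound and the value of $\varepsilon$ only to obtain (2). Take $\theta=2^{-L}$ and $\varepsilon=\sigma/(cL^{7/2})$. For $i\in J'$, the point $b_i$ lies within $O(\sqrt L)$ standard deviations of the mean. By the usual bound on Mills' ratio, the density on $]b_i,b_i+\varepsilon]$ is then $O(q_i(1-q_i)\sqrt L/\sigma)$. So (2) holds with $M=3072L^3$ for a large constant $c$, and Theorem 3.1 follows for this one scale.

With probability at least $1-1/N$ the set $B(\theta)$ is empty. The weights of the sets in $\mathcal R$ are then more than $\varepsilon$ apart. They lie in an interval of length $\sum_i|w_i|$, whose expectation is at most $2p$, and the bound follows. In the location problem, $\ell=|\mathcal E|$ almost surely on the event that all weights are positive.

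Our bounds concern the length of the list, not the time needed to compute it. We have not determined the exact logarithmic factors, nor the best dependence on $\phi$ in Theorem 6.1. When all points use the same Euclidean norm, Theorem 6.1 still gives an upper bound, but we do not know whether its exponent is attained.

## References

Beier, R., H. Röglin and B. Vöcking (2007). The smoothed number of Pareto optimal solutions in bicriteria integer optimization. *Integer Programming and Combinatorial Optimization*, Lecture Notes in Computer Science, **4513**, 53-67.

Beier, R. and B. Vöcking (2004). Random knapsack in expected polynomial time. *Journal of Computer and System Sciences*, **69**, 306-329.

Carrizosa, E. and F. Plastria (1995). On minquantile and maxcovering optimisation. *Mathematical Programming*, **71**, 101-112.

Carrizosa, E. and F. Plastria (1998). Polynomial algorithms for parametric minquantile and maxcovering planar location problems with locational constraints. *Top*, **6**, 179-194.

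Clarkson, K.L. and P.W. Shor (1989). Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, **4**, 387-421.

Damerow, V., B. Manthey, F. Meyer auf der Heide, H. Räcke, C. Scheideler, C. Sohler and T. Tantau (2012). Smoothed analysis of left-to-right maxima with applications. *ACM Transactions on Algorithms*, **8**, article 30.

Harris, T.E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, **56**, 13-20.

Hart, S. (1976). A note on the edges of the $n$-cube. *Discrete Mathematics*, **14**, 157-163.

Haussler, D., N. Littlestone and M.K. Warmuth (1994). Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, **115**, 248-292.

Plastria, F. and E. Carrizosa (2004). Optimal location and design of a competitive facility. *Mathematical Programming*, **100**, 247-265.

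Röglin, H. (2020). Smoothed analysis of Pareto curves in multiobjective optimization. arXiv:2010.11064.

Valiant, L.G. and V.V. Vazirani (1986). NP is as easy as detecting unique solutions. *Theoretical Computer Science*, **47**, 85-93.
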